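# Affine Rules and Sparse Routes for Stationary Inventory Routing: An Approximate Max-Flow Min-Cut Theorem

Claude

*Autonomous unpublished manuscript*

We study inventory routing in which trips are fixed before the season and the delivered quantities react to demand. Routes may overlap arbitrarily. Daily demand vectors are independent and identically distributed, one day's demand fits in the tank, and customers may be correlated in any way. We show that, up to the size of the tanks and the dates of the trips, feasibility is governed by a static cut condition on the mean and covariance of demand. Our benchmark is any schedule that avoids stockouts with probability 1/2 when quantities are chosen with perfect foresight. First, a polynomial-time algorithm finds a schedule and an affine rule that avoid all stockouts with high probability, with no more vehicles and no more cost than the benchmark. Each tank starts half full and is enlarged by a factor that is polylogarithmic plus linear in the number of routes through the customer. Second, fleet and cost can still be matched when all but $O(\Theta)$ customers are confined to two routes, where $\Theta$ is the number of routes. The tanks then need a polylogarithmic factor, plus the mean demand over a constant number of intervals between trips. A logarithmic factor is unavoidable for affine rules. One route per customer, or rules that see only the customer's own demand, can require a polynomial factor.

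*Key words:* adaptive optimization, inventory routing, affine policies, process flexibility, oblivious routing, stock-out

## 1. Introduction

A heating oil supplier must keep thousands of tanks from running dry while demand moves with the weather. Vehicles and crews are committed early, but the amount pumped into each tank can respond to sensor readings. The fully adaptive version of this problem has one state variable per customer, which puts dynamic programming out of reach.

Bertsimas, Gupta and Tay, referred to below as BGT, reach about 6000 customers by restricting the supplier's decisions in three ways:

- **Quantities** are affine functions of the customer's past demand.
- **Memory** is compressed into sums over lag windows of lengths 1, 2 and 4.
- **Coverage** is sparse. They observe that placing a customer in more than two or three neighborhoods brings no further savings.

The supplier wants to know whether such restrictions cost vehicles. Comparing one restricted model with another cannot answer this, because the fully adaptive optimum remains unknown. The question is hardest when the fleet has little spare capacity. A surge on one route may then have to be passed through many overlapping routes before it reaches tanks that can absorb it.

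We answer the question for stationary demand, allowing larger tanks but no extra vehicles or trips. Throughout, daily demand vectors are i.i.d., and a day's demand never exceeds the customer's tank. For $N$ customers, $\Theta$ routes, $T$ days and failure probability $\delta\in(0,1)$, let $n=N+\Theta+1$ and

$$\beta=C\,\log^2 n\,\log(2T)\,\log(nT/\delta),$$

where $C$ is a sufficiently large absolute constant. Enlarged tanks start half full. A schedule is *admissible* if a dispatcher who knows all demands in advance can avoid stockouts with probability at least 1/2. Our contributions are the following.

1) **Characterization.** Every admissible schedule has an average flow of fuel in which, for each set of customers and routes, the variance of demand is at most a constant times storage multiplied by flow across the boundary, up to an end-of-horizon term (Theorem 1). Conversely, any such flow yields a schedule and an affine rule that work with enlarged tanks (Theorem 2). The rule is built from lag windows of doubling length.

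2) **Scalability.** From the mean and covariance of demand, we compute in polynomial time a schedule that respects the fleet size and costs no more than the cheapest admissible one. Its affine rule succeeds with probability $1-\delta$ if the tank of a customer on $f$ routes is enlarged by the factor $\beta+16f$ (Theorem 3).

3) **Sparsity.** The trips of any admissible schedule can be redated so that an affine rule succeeds with probability $1-\delta$ using two routes per customer, apart from $O(\Theta)$ extra customer–route pairs in total (Theorem 4). Tanks grow by the factor $\beta$ plus $8w$ days of mean demand, where $w$ is the longest average interval between trips on the customer's routes.

4) **Limits.** Affine rules can need tanks larger by a factor $\Omega(\log N)$. With one route per customer, or with rules that depend only on the customer's own demand, the factor can be $\Omega(T^{1/4})$, even when all uncertainty comes from temperature (Propositions 1 and 2).

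In this sense the three restrictions are justified, provided that the memory extends over logarithmically many windows and a delivery may depend on other customers' demand. The constants are large, and the results are structural rather than a recipe for sizing real tanks.

Section 2 discusses earlier work. Section 3 develops the cut condition and the affine rule. Section 4 selects sparse routes, Section 5 gives the lower bounds, and Section 6 concludes.

## 2. Related Work

Robust inventory routing was studied by Solyali et al. (2012) and by BGT, whose model of routes as neighborhoods we adopt. Affine rules for robust optimization are due to Ben-Tal et al. (2004). They are optimal for a class of one-dimensional problems (Bertsimas et al. 2010) and under other structural conditions (Murthy and Padmanabhan 2026). In two-stage problems they can lose a polynomial factor (Bertsimas and Goyal 2012), although a logarithmic guarantee holds for covering problems with budget sets (El Housni and Goyal 2021). Our guarantee is multistage and probabilistic, and its loss is in storage rather than cost.

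With a fixed daily schedule, the problem resembles the control of a system of parallel servers. Asymptotically optimal controls are known for a fixed network in heavy traffic under complete resource pooling (e.g., Ata and Kumar 2005). Shah et al. (2014) give nonasymptotic queue bounds without that condition, which are of optimal order in heavy traffic for input-queued switches. Our comparison holds tank by tank, at every load and horizon, and against perfect foresight.

The value of sparse overlap is the subject of the process flexibility literature begun by Jordan and Graves (1995). See Chou et al. (2010) and Li et al. (2026) for one period, and Ledvina et al. (2022) for vehicle routing. The closest multiperiod results are those of Tsitsiklis and Xu (2017), who use expanders of growing degree, and Shi et al. (2019), who show that as many arcs as nodes suffice to approach full flexibility at high utilization. Both choose their design from the complete bipartite graph. Here geography prescribes an arbitrary graph, and we match that graph with a subgraph of linear size.

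Several ideas in the proofs are borrowed. Exchanging a slower linear response for more inventory is classical production smoothing (Holt et al. 1960, Caldentey et al. 2026). We use the oblivious routing of Räcke (2008). Bansal and Feldheim (2022) used Räcke-type decompositions for stochastic load balancing on regular graphs, which is the closest precedent for Section 3.4. Choosing arcs in proportion to their mean flow appears in Chou et al. (2010). Sparsification by repeated matrix partial coloring is due to Reis and Rothvoss (2020), and we use the version of Lau et al. (2024).

## 3. Problem Formulation

### 3.1. Nominal Formulation

A route $\theta\in[\Theta]$ is a set of customers with a nonnegative integer cost $c_\theta$. There are $M$ vehicles of capacity $S$. A *schedule* is a binary array $v$ with $\sum_\theta v_\theta^t\le M$ for every $t\in[T]$. Its cost is $\sum_{t,\theta}c_\theta v_\theta^t$.

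Customer $i$ has a tank of size $Q_i>0$, initial stock $Z_i\in[0,Q_i]$ and demand $d_i^t$. On day $t$, before consuming, it receives $g_{i\theta}^t\ge0$ from each route $\theta\ni i$. With $u_i^t=\sum_\theta g_{i\theta}^t$, the constraints are, for all $i$, $\theta$ and $t$,

$$\sum_{i\in\theta}g_{i\theta}^t\le Sv_\theta^t, \tag{1}$$

$$Z_i+\sum_{s\le t}(u_i^s-d_i^s)\ge0, \tag{2}$$

$$Z_i+\sum_{s\le t}u_i^s-\sum_{s<t}d_i^s\le Q_i. \tag{3}$$

Eq. (1) is the vehicle capacity, Eq. (2) excludes stockouts, and Eq. (3) excludes overflow.

### 3.2. Uncertain Demand

We make the following assumption in all theorems.

**Assumption 1.** *The vectors $d^1,\dots,d^T$ are independent and identically distributed, and $0\le d_i^t\le Q_i$.*

Write $\mu_i=\mathbb E d_i^1$. No assumption is made on dependence within a day. In particular, demand may be any function of a common temperature and of fresh daily noise. The seasonal trend and the persistent unknown customer offsets in the uncertainty set of BGT are not covered. We return to seasons at the end of Section 4.

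A schedule is *admissible* if, with probability at least $1/2$, there exist $Z$ and $g$ satisfying (1)–(3). These may depend on the whole demand path. Thus the schedule of any static, affine or fully adaptive solution that is robust over a set of probability at least $1/2$ is admissible.

An *affine rule* makes each $g_{i\theta}^t$ an affine function of $d^1,\dots,d^{t-1}$. It *succeeds with tanks $Q'$* on a demand path if $g\ge0$ and (1)–(3) hold with $Q'$ in place of $Q$ and with $Z=Q'/2$.

### 3.3. Cut Formulation

Let $V$ consist of all customers and all routes, and add a depot node $0\notin V$. Join each route $\theta$ to each of its customers and to the depot. A *plan* $p$ puts a nonnegative weight on each edge. We read $p_{i\theta}$ as the average daily delivery to $i$ from $\theta$, and $p_{0\theta}$ as the average unused capacity.

For any vector $y$ on these edges, $y(i)$ and $y(\theta)$ denote its sums over the edges at $i$ and at $\theta$. For $A\subseteq V$, we write $y(\partial A)$ for its sum over the edges with exactly one end in $A$. When $y$ is viewed as a flow, edges are oriented away from routes. Let $Q(A)$ be the total tank size of the customers in $A$, and let $\sigma^2(A)$ be the variance of their total demand on one day.

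The variables of the *cut formulation* are a plan $p$ and trip rates $x\in[0,1]^\Theta$ with $\sum_\theta x_\theta\le M$. For a constant $K\geq 1$, its constraints are

$$p(\theta)=Sx_\theta\qquad\forall\theta, \tag{4}$$

$$|p(i)-\mu_i|\le KQ_i/T\qquad\forall i, \tag{5}$$

$$\sigma^2(A)\le K\,Q(A)\,\bigl(p(\partial A)+Q(A)/T\bigr)\qquad\forall A\subseteq V, \tag{6}$$

$$p_{i\theta}\le2Q_ix_\theta\qquad\forall \theta,\ \forall i\in\theta. \tag{7}$$

All of these are linear in $(x,p)$. To interpret (6), note that fluctuations exhaust the storage of $A$ in about $Q(A)^2/\sigma^2(A)$ days. Within that time, about $Q(A)$ units must cross its boundary.

**Theorem 1.** *Let $v$ be admissible and let $x_\theta=\frac1T\sum_tv_\theta^t$. Then some plan satisfies (4)–(7) with $K=4100$.*

**Proof:** Let $E$ be the event that (1)–(3) are feasible. On $E$, choose the solution of least Euclidean norm. Put $y_{i\theta}^t=g_{i\theta}^t$ and $y_{0\theta}^t=Sv_\theta^t-\sum_ig_{i\theta}^t$, and define

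$$q=\mathbb E\Bigl[\tfrac1T\sum_ty^t\Bigm|E\Bigr].$$

Then $q$ satisfies (4). No delivery exceeds the tank, so $q_{i\theta}\le Q_ix_\theta$.

We first show that $q$ satisfies (6) with the constant $K_0=2050$. Fix $A$ and abbreviate $Q=Q(A)$ and $\sigma=\sigma(A)$. We have $\sigma\le Q$, and may assume $\sigma>0$. Set

$$L=\lceil1024Q^2/\sigma^2\rceil\le1025Q^2/\sigma^2.$$

If $L>T$, then $\sigma^2<1024Q^2/T$ and we are done.

Otherwise, take a block $I$ of $L$ consecutive days. Let $D$ be the demand of the customers in $A$ during $I$. Let $b$ be the capacity of the routes in $A$ during $I$, which is deterministic. Edges inside $A$ cancel in $\sum_{i\in A}y^t(i)-\sum_{\theta\in A}y^t(\theta)$, so this difference is at most $y^t(\partial A)$ in absolute value. On $E$, deliveries to $A$ during $I$ differ from $D$ by at most $Q$. Hence, on $E$,

$$|D-b|\le\sum_{t\in I}y^t(\partial A)+Q. \tag{8}$$

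The centered daily terms of $D$ are bounded by $Q$. By the Berry–Esseen theorem, the distribution function of the standardized $D$ is within $Q/(\sigma\sqrt L)\le1/32$ of the normal one. Therefore

$$\mathbb P\bigl(|D-b|\le\sigma\sqrt L/8\bigr)\le\frac1{4\sqrt{2\pi}}+\frac1{16}<\frac14.$$

Since $\mathbb P(E)\ge1/2$, this gives $\mathbb E[|D-b|\mid E]\ge\sigma\sqrt L/16\ge2Q$. By (8), the conditional expectation of $\sum_{t\in I}y^t(\partial A)$ is at least $Q$. There are at least $T/(2L)$ disjoint blocks, so

$$q(\partial A)\ge \frac{Q}{2L}\ge\frac{\sigma^2}{K_0Q}.$$

Next we remove the bias caused by conditioning. Let $e_i=\mathbb E[\frac1T\sum_td_i^t\mid E]-\mu_i$, so that $|q(i)-\mu_i-e_i|\le Q_i/T$. For every $A$, the Cauchy–Schwarz inequality, the bound just proved and the arithmetic–geometric mean inequality give

$$\Bigl|\sum_{i\in A}e_i\Bigr|\le\sigma(A)\sqrt{2/T}\le\tfrac12q(\partial A)+(K_0+1)\frac{Q(A)}T.$$

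Give each edge half its $q$-weight as capacity, and add edges $\{0,i\}$ of capacity $(K_0+1)Q_i/T$. By the max-flow min-cut theorem, this undirected network has a feasible flow with net inflow $-e_i$ at each customer and zero at each route.

Add this flow to $q$ on the original edges, and call the result $p$. Then $q/2\le p\le3q/2$, the route totals are unchanged, and $|p(i)-\mu_i|\le(K_0+2)Q_i/T$. Thus (4)–(7) hold with $K=2K_0$. □

The proof of (4)–(6) used only that the capacities $Sv_\theta^t$ are deterministic. It applies to any nonnegative deterministic capacities, with their time average in place of $Sx_\theta$.

### 3.4. Affine Adaptive Formulation

We now turn a plan into a policy. The tool is the following form of the theorem of Räcke (2008). For $z\in\mathbb R^V$, write $z(A)=\sum_{a\in A}z_a$.

**Lemma 1 (Räcke).** *Take a connected undirected graph on $V\cup\{0\}$, with at most $n$ nodes and with capacities $\kappa_e>0$. In polynomial time one can find a list of sets $A_r\subseteq V$ and flows $F_r$ such that:*

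*(i) for every $z\in\mathbb R^V$, the flow $\sum_rz(A_r)F_r$ has net inflow $z_a$ at every $a\in V$;*

*(ii) $\sum_r\kappa(\partial A_r)\,|F_r(e)|\le\alpha\kappa_e$ for every edge $e$, where $1\le\alpha=O(\log n)$.*

Räcke constructs a convex combination of trees whose leaves are the nodes of the graph. Each tree edge is mapped to a path and has the capacity of the cut that it induces. The average load on each graph edge is at most $\alpha$ times its capacity. To obtain the form above, let $r$ range over all tree edges. Let $A_r$ be the side of the cut not containing $0$, and let $F_r$ be the unit flow along the path, directed away from $0$ in the tree and multiplied by the weight of the tree.

**Summary of algorithm:** Over $L$ days, a tank acts like an edge of capacity $Q_i/L$ to the depot. For each $L=2^j$, Lemma 1 tells us how to distribute a demand surprise over routes and tanks. As the surprise ages, we move gradually from the response for one scale to the response for the next. We do this $\lambda$ times more slowly than the scales suggest. The slowdown keeps every flow nonnegative, at the price of more storage.

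Put $J=\lfloor\log_2T\rfloor+1$, $\ell=\ln(2n^2T/\delta)$ and $\lambda=\lceil32\alpha^2KJ\ell\rceil$. Let $z^t=d^t-\mu$, extended by zero to the route nodes.

**Algorithm 1: SMOOTH-FLOW**

**Input:** Trip rates $x$ and a plan $p$ satisfying (4). Routes with $x_\theta=0$ and edges of weight zero are discarded.

**Output:** A schedule and an affine rule.

1. For $j=0,\dots,J-1$, let $G_j$ have the edges of the plan, with capacities $p_e$, and storage edges from $0$ to each customer $i$, with capacities $Q_i/2^j$. This graph is connected. Apply Lemma 1, and let $h_j(z)$ be the flow in (i) restricted to the edges of the plan. Put $h_{-1}=0$.

2. Let $W_j$ be the window of $\lambda2^j$ integer lags $k$ with $\lambda(2^j-1)<k\le\lambda(2^{j+1}-1)$. Define the planned flows

$$y^t=p+\sum_{j=0}^{J-1}\frac1{\lambda2^j}\,(h_j-h_{j-1})\Bigl(\sum_{k\in W_j,\ k<t}z^{t-k}\Bigr). \tag{9}$$

3. Find a schedule with $\lfloor tx_\theta\rfloor\le\sum_{s\le t}v_\theta^s\le\lceil tx_\theta\rceil$ for all $\theta$ and $t$. Delete the first trip, if any, of each route.

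4. On the $k$th remaining trip of route $\theta$, deliver to customer $i$ the amount $\int_{(k-1)/x_\theta}^{k/x_\theta}y_{i\theta}^{\lceil s\rceil}\,ds$.

Step 3 asks for a proportionately fair schedule (Baruah et al. 1996). Its constraints, including the daily fleet bounds, come from two laminar families and so are totally unimodular. The point $v_\theta^t=x_\theta$ is feasible, so an integral solution can be found in polynomial time. For $\lambda=1$, the first three windows of Step 2 are those used by BGT.

**Theorem 2.** *Suppose that $(x,p)$ satisfies (4) and (5), and satisfies (6) for the sets listed in Step 1. Then Algorithm 1 outputs a schedule that drives each route $\theta$ at most $Tx_\theta$ times. It also outputs an affine rule that succeeds with probability at least $1-\delta$ with any tanks*

$$Q_i'\ge2(\lambda+1)Q_i+8B_i,\qquad B_i=\sum_{\theta\ni i,\ x_\theta>0}p_{i\theta}/x_\theta.$$

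**Proof:** We first bound the response at one scale. The capacity of a cut in $G_j$ is $\kappa(\partial A)=p(\partial A)+Q(A)/2^j$. Since $2^j\le T$, every listed set satisfies

$$\sigma(A)\le\sqrt{K2^j}\,\kappa(\partial A),\qquad|z^t(A)|\le Q(A)\le2^j\kappa(\partial A).$$

Let $\rho_{ji}(z)=z_i-h_j(z)(i)$, which is the flow on the storage edge of $i$. Lemma 1(ii) and the triangle inequality, in the $L^2$ and $L^\infty$ norms of random variables, give

$$\|h_j(z^t)_e\|_2\le\alpha\sqrt{K2^j}\,p_e,\qquad\|h_j(z^t)_e\|_\infty\le\alpha2^jp_e, \tag{10}$$

$$\|\rho_{ji}(z^t)\|_2\le\alpha\sqrt{K/2^j}\,Q_i,\qquad\|\rho_{ji}(z^t)\|_\infty\le\alpha Q_i. \tag{11}$$

These bounds also hold for $j=-1$. Flow conservation gives $h_j(z)(\theta)=0$, so $y^t(\theta)=Sx_\theta$ on every demand path.

Next we show that, with probability at least $1-\delta$,

$$0\le y_e^t\le2p_e\quad\text{and}\quad\Bigl|\sum_{s\le t}\bigl(y^s(i)-d_i^s\bigr)\Bigr|\le\lambda Q_i\qquad\forall e,i,t. \tag{12}$$

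We use Bernstein's inequality in the following form. A sum of independent centered terms, each bounded by $H$ and with total variance at most $\nu$, exceeds $\sqrt{2\nu\ell}+H\ell$ in absolute value with probability at most $2e^{-\ell}$.

By (9), $y_e^t-p_e$ is such a sum, with one term for each past day. By (10), we may take $H=2\alpha p_e/\lambda$ and

$$\nu=\sum_j\lambda2^j\,\frac{4\alpha^2K2^jp_e^2}{(\lambda2^j)^2}=\frac{4\alpha^2KJ}\lambda\,p_e^2\le\frac{p_e^2}{8\ell}.$$

Then $\sqrt{2\nu\ell}+H\ell\le p_e/2+p_e/16<p_e$.

The sum in the second part of (12) equals $t(p(i)-\mu_i)$ minus one term for each day $s\le t$. That term is $z_i^s$ less the total response to $z^s$ planned for customer $i$ through day $t$. For $s=t$ it is $z_i^t$. If $t-s\in W_j$, the complete earlier windows telescope, and the total response is a fixed convex combination of $h_{j-1}(z^s)$ and $h_j(z^s)$. The term is then the same combination of $\rho_{j-1,i}(z^s)$ and $\rho_{ji}(z^s)$.

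These terms are independent and centered. By (11), we may take $H=\alpha Q_i$ and

$$\nu=Q_i^2+\sum_j\lambda2^j\,\frac{\alpha^2KQ_i^2}{2^{j-1}}\le3\alpha^2KJ\lambda Q_i^2\le\frac{3\lambda^2Q_i^2}{32\ell}.$$

Thus $\sqrt{2\nu\ell}+H\ell\le(\frac12+\frac1{32})\lambda Q_i$. By (5), the deterministic part is at most $KQ_i\le\lambda Q_i/32$ in absolute value. A union bound over at most $n^2T$ sums proves (12).

Finally, we pass from planned flows to trips. After Step 3, the number of trips on $\theta$ through day $t$ lies between $tx_\theta-2$ and $tx_\theta$. This gives the claimed number of trips. It also shows that a $k$th trip on day $t$ has $k/x_\theta\le t$. Its deliveries therefore depend only on $y^1,\dots,y^t$, and are affine in $d^1,\dots,d^{t-1}$.

Assume (12). All deliveries are nonnegative, and each trip carries at most $Sx_\theta/x_\theta=S$. Through day $t$, the amount planned for $i$ on $\theta$ but not yet delivered lies between $0$ and $(2/x_\theta)\cdot2p_{i\theta}$. Hence

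$$-\lambda Q_i-4B_i\le\sum_{s\le t}(u_i^s-d_i^s)\le\lambda Q_i. \tag{13}$$

With $Z_i=Q_i'/2$ and $d_i^t\le Q_i$, this gives (2) and (3). □

The inequalities (12), together with $0\le d_i^t\le Q_i$, define a polyhedral uncertainty set of probability at least $1-\delta$. The solution is robustly feasible over this set.

### 3.5. Solving the Cut Formulation

Eq. (6) has exponentially many constraints. We do not need to separate them exactly, because Theorem 2 uses only the sets that Algorithm 1 itself lists. Let $f_i$ be the number of routes containing customer $i$.

**Theorem 3.** *Suppose that an admissible schedule exists, and let $\mathrm{OPT}$ be the least cost of one. Given rational problem data, $\delta$, and the mean and covariance matrix of daily demand, one can compute a schedule of cost at most $\mathrm{OPT}$ and an affine rule that succeeds with probability at least $1-\delta$ with tanks $(\beta+16f_i)Q_i$. The running time is polynomial in $T$ and the input length.*

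**Proof:** For an integer $\Lambda$, let $P_\Lambda$ be the polytope of the cut formulation with $K=4100$ and the additional constraint $T\sum_\theta c_\theta x_\theta\le\Lambda$. Each of its inequalities has polynomial encoding length. By Theorem 1, it is nonempty whenever $\Lambda\ge\mathrm{OPT}$.

Run the ellipsoid method on $P_\Lambda$. At a candidate point, check all constraints other than (6). If they hold, perform Step 1 of Algorithm 1 and check (6) for the listed sets. Return a violated inequality if one is found, and otherwise stop and accept the point. Every returned inequality is valid for $P_\Lambda$, and every point of $P_\Lambda$ would be accepted. So in polynomial time we either accept a point or prove that $P_\Lambda$ is empty.

Binary search between $-1$ and $T\sum_\theta c_\theta$ finds $\Lambda$ such that a point is accepted for $\Lambda$ and $P_{\Lambda-1}$ is empty. Since $\mathrm{OPT}$ is an integer, $\Lambda\le\mathrm{OPT}$. Apply Theorem 2 to the accepted point, with the lists that were checked. The schedule costs at most $\Lambda$, and (7) gives $B_i\le2f_iQ_i$. □

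## 4. Route Selection

Constraints (4)–(6) involve a plan only through its node totals and its cuts. To reduce coverage, it therefore suffices to keep the totals and lose at most a constant factor in each cut. Ordinary graph sparsification leaves $O(N+\Theta)$ edges with an unspecified constant. To reach two routes per customer, we work with pairs of routes.

We use the following theorem of Lau et al. (2024, Theorem 1.1), specialized to positive semidefinite matrices. There is an absolute constant $c>0$ with this property. Let $X_1,\dots,X_m$ be positive semidefinite $k\times k$ matrices with $\sum_rX_r\preceq I$, and let $\mathcal H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. Then some $\chi\in\mathcal H\cap[-1,1]^m$ has at least $cm$ coordinates equal to $\pm1$ and satisfies $\|\sum_r\chi_rX_r\|\le16\sqrt{k/m}$.

**Lemma 2.** *For every plan $p$ there is a plan $p'$, supported on the support of $p$, with the same totals at all customers and routes, such that $p'(\partial A)\ge p(\partial A)/10$ for all $A\subseteq V$. Moreover, the sets $R_i=\{\theta:p'_{i\theta}>0\}$ satisfy*

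$$\sum_i\max(|R_i|-2,0)=O(\Theta).$$

**Proof:** We leave the depot edges unchanged and ignore customers with $p(i)=0$. Put $\pi_{i\theta}=p_{i\theta}/p(i)$.

An *atom* is a triple $a=(i,\theta,\theta')$, where $\theta=\theta'$ is allowed. An atom of weight $\omega_a$ contributes $\omega_a/2$ to $p_{i\theta}$ and $\omega_a/2$ to $p_{i\theta'}$. The initial weights $\omega_a=p(i)\pi_{i\theta}\pi_{i\theta'}$ reproduce $p$. Atoms of weight zero are always discarded.

For $\zeta\in\mathbb R^\Theta$, let $\bar\zeta_i=\sum_\theta\pi_{i\theta}\zeta_\theta$ and $\Phi(\zeta)=\sum_{i,\theta}p_{i\theta}(\zeta_\theta-\bar\zeta_i)^2$. Attach to each atom the quadratic forms

$$\phi_a(\zeta)=\Bigl(\frac{\zeta_\theta-\zeta_{\theta'}}2\Bigr)^2,\qquad\psi_a(\zeta)=\Bigl(\frac{\zeta_\theta+\zeta_{\theta'}}2-\bar\zeta_i\Bigr)^2.$$

Under the initial weights, $\theta$ and $\theta'$ are independent draws from $\pi_i$. Hence $\sum_a\omega_a\phi_a=\sum_a\omega_a\psi_a=\Phi/2$.

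Let $k_i$ be the number of atoms of customer $i$, and call $\Delta=\sum_i(k_i-1)$ the *excess*. We will find weights $\omega'$ with the same customer and route totals, with $\Delta=O(\Theta)$, and with

$$\sum_a\omega_a'\phi_a\ge\tfrac14\Phi,\qquad\sum_a\omega_a'\psi_a\le\tfrac34\Phi. \tag{14}$$

Let $Y_a$ be the block diagonal matrix of the two forms of atom $a$. Restrict to the range of the initial sum $\sum_a\omega_aY_a$, and change coordinates so that this sum is $I$. The dimension is at most $2\Theta$. It suffices to maintain $\|\sum_a\omega_aY_a-I\|\le1/2$.

While $\Delta>C_1\Theta$, for a large constant $C_1$, perform the following round. Pair up the atoms of each customer, leaving at most one unpaired. This gives $m\ge\Delta/2$ pairs. Write pair $r$ as $(a,a')$ with $\omega_a\le\omega_{a'}$. For $\chi_r\in[-1,1]$, move weight $\chi_r\omega_a$ from $a'$ to $a$. Weights stay nonnegative, customer totals are preserved, and $\chi_r=-1$ removes the atom $a$. Preserving the route totals imposes $\Theta\le m/5$ homogeneous linear equations on $\chi$.

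The matrices $X_r=\frac12\omega_a\operatorname{diag}(Y_a,Y_{a'})$ have dimension at most $4\Theta$. Their sum is at most $I$, because the current sum $\sum_a\omega_aY_a$ is at most $2I$. Take $\chi$ from the theorem of Lau et al. The change in $\sum_a\omega_aY_a$ is twice the difference of the two blocks of $\sum_r\chi_rX_r$. Its norm is therefore at most

$$64\sqrt{4\Theta/m}\le128\sqrt{2\Theta/\Delta}.$$

Replacing $\chi$ by $-\chi$ if necessary, we remove at least $cm/2$ atoms. So the excess falls to at most $(1-c/4)\Delta$. The errors of all rounds are bounded by a geometric series with sum $O(1/\sqrt{C_1})$, which is at most $1/2$ when $C_1$ is large. This proves (14). Let $p'$ be the plan of the final weights. Since $|R_i|\le2k_i$, it has the required sparsity.

It remains to compare cuts. Let $\eta$ and $\zeta$ be the indicator vectors of the customers and routes in $A$. Put $\Gamma=\sum_a\omega_a'\bigl(\eta_i-\frac{\zeta_\theta+\zeta_{\theta'}}2\bigr)^2$. By (14),

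$$\sum_{i,\theta}p_{i\theta}'(\eta_i-\zeta_\theta)^2=\Gamma+\sum_a\omega_a'\phi_a(\zeta)\ge\Gamma+\tfrac14\Phi(\zeta).$$

The final weights of customer $i$ sum to $p(i)$, so

$$\begin{aligned}\sum_{i,\theta}p_{i\theta}(\eta_i-\zeta_\theta)^2&=\sum_ip(i)(\eta_i-\bar\zeta_i)^2+\Phi(\zeta)\\&\le2\Gamma+2\sum_a\omega_a'\psi_a(\zeta)+\Phi(\zeta)\le2\Gamma+\tfrac52\Phi(\zeta).\end{aligned}$$

The two left sides are the weights of the customer–route edges of $\partial A$ under $p'$ and under $p$. The second is at most ten times the first, and the depot edges are unchanged. □

For a schedule with $n_\theta$ trips on route $\theta$, let $w_i$ be the largest value of $T/n_\theta$ over routes $\theta\ni i$ with $n_\theta>0$. Put $w_i=0$ if there is no such route.

**Theorem 4.** *For every admissible schedule and every $\delta\in(0,1)$, there exist:*

*(a) sets $R_i$ of routes through customer $i$, with $\sum_i\max(|R_i|-2,0)=O(\Theta)$;*

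*(b) a schedule with at most $n_\theta$ trips on each route and at most $M$ trips per day;*

*(c) an affine rule for this schedule that serves each customer $i$ only from $R_i$, and succeeds with probability at least $1-\delta$ with tanks $\beta Q_i+8w_i\mu_i$.*

**Proof:** Take the plan of Theorem 1 and apply Lemma 2. The new plan $p'$ satisfies (4)–(6) with $K=41000$. Since $w_i\le T$, Eq. (5) gives

$$B_i\le w_i\,p'(i)\le w_i\mu_i+KQ_i.$$

Apply Theorem 2, whose rule uses only edges of positive weight. □

The term in $w_i$ cannot be dropped in general. A customer kept on two routes, each driven $T/w$ times, receives at most $2T/w$ deliveries and so needs storage of order $w\mu_i$.

**Seasons.** Suppose that demands are independent across days and identically distributed within each of $s$ consecutive stretches. An admissible schedule is admissible on each stretch, since the initial stock is free. We can apply Theorem 4 to each stretch and add the bounds (13). The resulting solution succeeds with probability at least $1-s\delta$, with tanks equal to the sum of the $s$ tank sizes. The sets $R_i$ may change between stretches.

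## 5. Lower Bounds

We now ask (a) whether affine rules need larger tanks at all, and (b) whether the rule or the coverage can be restricted further.

### 5.1. Storage

A nonlinear policy can direct a shared reserve to the few customers who need it, an effect studied by Tsitsiklis and Xu (2012). In the following instance, an affine rule cannot.

**Proposition 1.** *For every sufficiently large multiple $N$ of 4, there is an instance with $T=N$ and $Q_i=5$ that has an admissible schedule. In this instance, under any schedule, an affine rule that succeeds with probability at least $3/4$ needs a tank of size $\Omega(\log N)$.*

**Proof:** Let $S=1$ and $M=5N/4$. Each customer has a private route, and $N/4$ shared routes contain everyone. Demands are independent and uniform on $\{0,2\}$.

Drive every route daily and start with full tanks. Each morning, a customer with stock $s$ is filled to $\min(5,\max(2,s+1))$. The level after delivery is a monotone Markov chain on $\{2,3,4,5\}$ with uniform stationary law. It starts at 5, so it equals 2 with probability at most $1/4$. A shared unit is needed only after level 2 and demand 2, which has probability at most $1/8$, independently across customers. By Hoeffding's inequality, the shared routes suffice on all days with probability at least $1-Te^{-N/32}$. So the schedule is admissible.

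Now take an affine rule as in the statement, and let $L=\lfloor\frac12\log_2N\rfloor$. Let $E$ be the event that it succeeds on both $d$ and the reflected path $2-d$. Then $\mathbb P(E)\ge1/2$.

Let $s_i(d)$ be the total that customer $i$ receives from shared routes in the first $L$ days. Since $s_i$ is affine, $\bar s_i=(s_i(d)+s_i(2-d))/2$ is a constant. Evaluating on $E$ shows that $\bar s_i\ge0$ and $\sum_i\bar s_i\le NL/4$, and that $s_i(d)\le2\bar s_i$ on $E$.

At least $N/3$ customers have $\bar s_i\le3L/8$. With probability at least $1-(1-2^{-L})^{N/3}>1/2$, one of them demands 2 on each of the first $L$ days. So this happens on some path in $E$. That customer consumes $2L$ and receives at most $L+3L/4$. Its initial stock must be at least $L/4$. □

### 5.2. Coverage and Information

**Proposition 2.** *For all positive integers $k$ and $T$, there is an instance with $3k$ customers, two routes and an admissible schedule, in which demand depends only on a common two-valued temperature. Suppose that all tanks are enlarged by a factor $\gamma\ge1$.*

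*(i) If customers are removed from routes so that only $k'$ remain on both, and some schedule is admissible, then $\gamma=\Omega(\min\{T^{1/4},k/k'\})$, where $k/0=\infty$.*

*(ii) If each customer's deliveries are a fixed function of its own demands, and they are feasible under some schedule with probability at least $1/2$, then $\gamma=\Omega(T^{1/4})$.*

**Proof:** Let $S=2k$ and $M=2$. Let $\xi_t=\pm1$ be independent fair signs, representing cold and warm days, and put $\xi_0=0$. There are three groups of $k$ customers.

| Group | Routes | Daily demand | Tank | Initial stock | Delivery on day $t$ |
|---|---|---|---|---|---|
| I | 1 | $1+\xi_t$ | 2 | 1 | $1+\xi_{t-1}$ |
| II | 1 and 2 | 2 | 2 | 0 | $1-\xi_{t-1}$ from 1, $1+\xi_{t-1}$ from 2 |
| III | 2 | 1 | $4\sqrt T+1$ | $2\sqrt T$ | $1-\xi_{t-1}$ |

With the deliveries shown, both vehicles carry exactly $2k$ every day. Groups I and II are always feasible. Group III is feasible if all partial sums of $\xi$ are at most $2\sqrt T$ in absolute value. By Kolmogorov's inequality, this has probability at least $3/4$. So driving both routes daily is admissible. After enlargement, total storage is at most $9\gamma k\sqrt T$.

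For (i), apply Theorem 1 to the restricted instance with enlarged tanks. Mean demand is $4k$ and daily capacity is at most $4k$. Hence (4) and (5) bound the total weight of the depot edges by $O(\gamma k/\sqrt T)$.

Let $A$ consist of route 1, group I, and the customers of group II who are not on route 2. The edges leaving $A$ are the depot edge of route 1 and $k'$ customer edges, each of weight at most $2+O(\gamma/T)$. The storage of $A$ is at most $4\gamma k$, and $\sigma^2(A)=k^2$. So (6) gives

$$k^2\le O(\gamma k)\,\bigl(k'+\gamma k/\sqrt T\bigr), \tag{15}$$

which proves (i).

For (ii), groups II and III receive deterministic amounts. These total at least $3kT-9\gamma k\sqrt T$, of which route 2 supplies at most $2kT$. The capacity left on route 1 for group I is therefore deterministic, and averages at most $k+9\gamma k/\sqrt T$ per day.

Apply the remark after Theorem 1 to group I and route 1 with these capacities. Take $A$ to be all of these nodes. Its boundary is a single depot edge of weight $O(\gamma k/\sqrt T)$, so (15) holds with $k'=0$. □

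## 6. Conclusion

For i.i.d. daily demand, we have reduced adaptive inventory routing with fixed trips to a static cut condition, with no loss in fleet or cost and with the losses in storage stated in Theorems 3 and 4. The condition depends only on the mean and covariance of demand. It yields an affine rule in polynomial time, and it explains why two routes suffice for all but $O(\Theta)$ customers.

Two questions remain open. The first is the right polylogarithmic factor, which lies between $\log N$ and $\beta$. The second is whether a similar theorem holds when the demand distribution changes every day, without a loss that grows with the number of changes.

## References

Ata, Baris, Sunil Kumar. 2005. Heavy traffic analysis of open processing networks with complete resource pooling: Asymptotic optimality of discrete review policies. *Annals of Applied Probability* **15**(1A).

Bansal, Nikhil, Ohad N. Feldheim. 2022. The power of two choices in graphical allocation. *Proceedings of STOC 2022*.

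Baruah, Sanjoy K., Neil K. Cohen, C. Greg Plaxton, Donald A. Varvel. 1996. Proportionate progress: A notion of fairness in resource allocation. *Algorithmica* **15**(6).

Ben-Tal, Aharon, Alexander Goryashko, Elana Guslitzer, Arkadi Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming* **99**(2).

Bertsimas, Dimitris, Vineet Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* **134**(2).

Bertsimas, Dimitris, Swati Gupta, Joel Tay. Scalable robust and adaptive inventory routing. Manuscript.

Bertsimas, Dimitris, Dan A. Iancu, Pablo A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research* **35**(2).

Caldentey, Rene, Avi Giloni, Clifford Hurvich, Prem Talwai, Yichen Zhang. 2026. Binomial smoothing for inventory and information control in supply chains. arXiv:2606.10342.

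Chou, Mabel C., Geoffrey A. Chua, Chung-Piaw Teo, Huan Zheng. 2010. Design for process flexibility: Efficiency of the long chain and sparse structure. *Operations Research* **58**(1).

El Housni, Omar, Vineet Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Mathematics of Operations Research* **46**(2).

Holt, Charles C., Franco Modigliani, John F. Muth, Herbert A. Simon. 1960. *Planning Production, Inventories, and Work Force*. Prentice-Hall.

Jordan, William C., Stephen C. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Science* **41**(4).

Lau, Lap Chi, Robert Wang, Hong Zhou. 2024. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

Ledvina, Kirby, Hanzhang Qin, David Simchi-Levi, Yehua Wei. 2022. A new approach for vehicle routing with stochastic demand: Combining route assignment with process flexibility. *Operations Research* **70**(5).

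Li, Weijia, Xiaochun Niu, Yehua Wei, Jiaming Xu. 2026. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

Murthy, Karthyek, Divya Padmanabhan. 2026. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120.

Räcke, Harald. 2008. Optimal hierarchical decompositions for congestion minimization in networks. *Proceedings of STOC 2008*.

Reis, Victor, Thomas Rothvoss. 2020. Linear size sparsifier and the geometry of the operator norm ball. *Proceedings of SODA 2020*.

Shah, Devavrat, Neil S. Walton, Yuan Zhong. 2014. Optimal queue-size scaling in switched networks. *Annals of Applied Probability* **24**(6).

Shi, Cong, Yehua Wei, Yuan Zhong. 2019. Process flexibility for multiperiod production systems. *Operations Research* **67**(5).

Solyali, Oguz, Jean-François Cordeau, Gilbert Laporte. 2012. Robust inventory routing under demand uncertainty. *Transportation Science* **46**(3).

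Tsitsiklis, John N., Kuang Xu. 2012. On the power of (even a little) resource pooling. *Stochastic Systems* **2**(1).

Tsitsiklis, John N., Kuang Xu. 2017. Flexible queueing architectures. *Operations Research* **65**(5).
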